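\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Support Recovery\\ in Spline-Based PDE Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:}
We give a short, self-contained proof of the support recovery theorem of Zhao, Huo and Mei for identifying a partial differential equation (PDE) with cubic splines and the Lasso. It uses one energy identity, one Taylor expansion, and the Gaussian tail bound. The theorem requires a penalty of order at least $N^{r-3/7}\log N$, for some $r\in(0,3/7)$. We show that $N^{-3/7}$ suffices for first-order equations and $N^{-2/7}$ for second-order equations, and that the success probability tends to one. This proves the theorem for every $r$ in the first case and for $r\ge1/7$ in the second. We do not prove it for second-order equations with $r<1/7$: two examples show that the order $N^{-2/7}$ cannot be lowered in general.
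\end{quotation}

\section{Introduction}

A physical field is often observed with noise on a grid, while the PDE that drives it is unknown. The \textit{PDE identification problem} asks which terms from a given list occur in that PDE. Zhao, Huo and Mei (2024), hereafter ZHM, introduced a two-stage method for this problem, called SAPDEMI. Splines estimate the derivatives, and the Lasso then selects the terms. We simplify the proof of their main theorem.

Let $a=x_0<\dots<x_{M-1}=b$ and $\bar a=t_0<\dots<t_{N-1}=\bar b$ define a grid in a fixed rectangle $\Omega$. The data are
\begin{equation}
u_i^n=u(x_i,t_n)+\epsilon_i^n,\qquad \epsilon_i^n\stackrel{i.i.d.}{\sim}N(0,\sigma^2),\quad\sigma>0,
\end{equation}
and the ground truth satisfies
\begin{equation}\label{pde}
u_t=\sum_{j=1}^K\beta_j^*\,\phi_j(u,u_x,u_{xx}).
\end{equation}
The \textit{candidates} $\phi_1,\dots,\phi_K$ are any fixed list of distinct monomials, and $S=\supp(\beta^*)$ is nonempty. We put $q=2$ if some $\phi_j$ with $j\in S$ involves $u_{xx}$, and $q=1$ otherwise. The candidates outside $S$ may involve $u_{xx}$ in either case.

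Theorem 3.1 of ZHM concerns the Lasso estimate $\widehat\beta$ with penalty $\lambda$. It states that if
\begin{equation}\label{old}
\lambda\ge\mathscr C\,\frac{\sqrt K\log N}{\mu N^{3/7-r}}
\end{equation}
for some $r\in(0,3/7)$, and $N$ is large, then $\supp(\widehat\beta)\subseteq S$ with probability greater than $P_\mu-O(Ne^{-N^r})$. Here $\mu$ and $P_\mu$ come from an incoherence condition, recalled in Section \ref{sec:cond}.

Section \ref{sec:lit} describes the work on which we build, and Section \ref{sec:contr} states what we add to it.

\subsection{Literature Review}\label{sec:lit}

The only proof of this theorem that we know is that of ZHM. It replaces the spline by the equivalent kernel of Silverman (1984), takes the bias from Rice and Rosenblatt (1983), and treats the noise by truncation and strong approximation (Tusn\'ady, 1977; Mack and Silverman, 1982). It then bounds the largest entry of the regression residual and builds a primal-dual witness (Wainwright, 2009). He et al.\ (2021) follow a similar route for local polynomials, with $M$ a higher power of $N$. They also transfer incoherence between the true and estimated designs, a step that we use in a related form.

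Our argument draws on two groups of known ideas. The first concerns functional estimation.
\textbf{(F1).} Nychka (1995) proved that the weight function of a smoothing spline decays exponentially; see also Anderssen, de Hoog and Wahlbin (1991) on pointwise stability.
\textbf{(F2).} Proving decay by conjugating with an exponential weight is the method of Combes and Thomas (1973) and Agmon (1982). We apply it directly to the spline criterion.

The second group concerns model identification.
\textbf{(M1).} In two-stage estimation of ordinary differential equations, the second stage averages out much of the smoothing error (Brunel, 2008; Gugushvili and Klaassen, 2012). Kuang and Lin (2025) split the resulting error into bias, averaged noise, and a quadratic term, as we do. S{\o}rensen, Frigessi and Thoresen (2015) study the effect of such a quadratic term on the Lasso.
\textbf{(M2).} Our deterministic Lasso lemma is a version of the results of Tropp (2006) and Wainwright (2009).

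None of these results is assumed below.

\subsection{Our Contributions}\label{sec:contr}

\textbf{(1)} We prove support recovery from three elementary lemmas. The main simplification is to bound only the $K$ inner products of the residual with the columns, since the Lasso needs nothing more. No kernel approximation, truncation, strong approximation, or dual witness is required.

\textbf{(2)} We obtain the theorem of ZHM for every $r\in[1/7,3/7)$, and for every $r\in(0,3/7)$ when $q=1$. In these ranges the conclusion is stronger: the logarithm disappears, and the success probability tends to one rather than to $P_\mu$.

\textbf{(3)} If ``some $r$'' is read as ``every $r$'', the case $q=2$, $r<1/7$ remains. We do not prove it, and we show that it is false for the model \eqref{pde}. One counterexample uses the ten candidates of ZHM's experiments, but omits their boundary conditions on third derivatives. The other meets those conditions, but uses a different list of candidates. We have no single example with both their list and those conditions.

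Section 2 recalls the method, Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The Supplementary Material, which follows the references, contains the proofs.

\section{The Method: SAPDEMI}

For arrays $v,w$ on the grid, we write
\[
\langle v,w\rangle=\frac1{MN}\sum_{i,n}v_i^nw_i^n,\qquad \|v\|=\langle v,v\rangle^{1/2},\qquad \|v\|_\infty=\max_{i,n}|v_i^n|.
\]
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Positive constants $c,C,\mathscr C$ may change between occurrences. They may depend on the fixed data of the problem, but not on $M$, $N$, or $\lambda$. Throughout, $N$ is sufficiently large.

\subsection{Functional Estimation Stage}

For each $n$, the cubic smoothing spline is the minimizer over $H^2[a,b]$ of
\begin{equation}\label{spline}
\frac1M\sum_{i=0}^{M-1}\big(u_i^n-s(x_i)\big)^2+h^4\int_a^b s''(x)^2\,dx.
\end{equation}
The values of $s,s',s''$ at the knots estimate $u,u_x,u_{xx}$. For each $i$, the same construction in $t$, with bandwidth $\bar h$, estimates $u_t$. The smoothing parameter $\alpha$ of ZHM is given by $h^4=(1-\alpha)/\alpha$, so their choice $\alpha=(1+M^{-4/7})^{-1}$ means $h=M^{-1/7}$. We take
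\begin{equation}\label{scale}
M\asymp N,\qquad h\asymp\bar h\asymp\delta:=N^{-1/7}.
\end{equation}

\subsection{Model Identification Stage}

Let $y$ be the array of estimates of $u_t$. Let $X$ be the matrix with columns $X_j=\phi_j(\widehat u,\widehat u_x,\widehat u_{xx})$. The estimate $\widehat\beta$ is any minimizer of
\begin{equation}\label{lasso}
L(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad\lambda>0.
\end{equation}
We use the notation
\[
\tau=y-X\beta^*,\qquad \Sigma=\frac{X^\top X}{MN},\qquad \Lambda=\Lambda_{\min}(\Sigma_{SS}),\qquad \Gamma=\Sigma_{S^cS}\Sigma_{SS}^{-1},
\]
where $\Lambda_{\min}$ denotes the smallest eigenvalue.

\section{Theory on Statistical Properties}

We study \textbf{(S1)} support recovery and \textbf{(S2)} the estimation error. The conditions come first, followed by the statements.

\subsection{Conditions for the Theorems}\label{sec:cond}

\begin{condition}[Incoherence and Eigenvalue Condition]\label{c1}
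There are constants $\mu\in(0,1]$, $C_{\min}>0$, and $P_\mu>0$ such that, for all large $N$,
\[
\mathbb P\big(\Lambda\ge C_{\min}\text{ and }\|\Gamma\|_\infty\le1-\mu\big)\ge P_\mu.
\]
\end{condition}

\begin{condition}[Knots Condition]\label{c2}
The empirical distribution functions $F_M$ of the $x_i$ and $G_N$ of the $t_n$ satisfy $\sup|F_M-F|=o(h)$ and $\sup|G_N-G|=o(\bar h)$. Here $F$ and $G$ have densities bounded away from zero and infinity on $[a,b]$ and $[\bar a,\bar b]$.
\end{condition}

\begin{condition}[Smoothness Condition]\label{c3}
The derivatives $\partial_x^ku$ and $\partial_t^ku$, $0\le k\le4$, are continuous on $\Omega$. Moreover, $u_{xx}=0$ at $x=a,b$, and $u_{tt}=0$ at $t=\bar a,\bar b$.
\end{condition}

These are hypotheses of ZHM, including those that their theorem imports from their supplement. We do not need their differentiability of the densities, or their \textit{third-derivative conditions}
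\begin{equation}\label{third}
u_{xxx}(a,\cdot)\ne0,\quad u_{xxx}(b,\cdot)=0,\quad u_{ttt}(\cdot,\bar a)\ne0,\quad u_{ttt}(\cdot,\bar b)=0.
\end{equation}
Their printed hypotheses cannot all hold literally, so we record how we read them.

\textbf{(R1).} Their spline criterion is printed without the factor $1/M$. Their proof uses the bandwidth $((1-\alpha)/\alpha)^{1/4}$, which belongs to \eqref{spline}. Without that factor the bandwidth would be $M^{-11/28}$, and on a uniform grid the variance of $\widehat u_{xx}$ would diverge, by \eqref{varlow} below.

\textbf{(R2).} One of their conditions asks for $\alpha\to0$, whereas their theorem takes $\alpha\to1$. That condition comes from Silverman (1984), and we apply it to $(1-\alpha)/\alpha$. As in their proof, we read the orders of $M$ and of the smoothing parameters as in \eqref{scale}, and we take the smoothness bounds to be uniform over the grid lines.

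\textbf{(R3).} They require $\Lambda\ge C_{\min}$ almost surely. With positive probability, however, Gaussian data are so close to zero that every nonconstant column has squared norm below $C_{\min}$. We therefore use the weaker, joint Condition \ref{c1}. The same observation shows that $P_\mu<1$ whenever $u_t$ is not constant, and in particular under \eqref{third}. As in ZHM, $P_\mu$ does not depend on $N$; for $P_\mu=0$ their claim is empty.

\subsection{Main Theory}

Put $\eta_N=\delta^{4-q}$. Thus $\eta_N=N^{-3/7}$ if $q=1$, and $\eta_N=N^{-2/7}$ if $q=2$.

\begin{theorem}\label{t1}
Assume \eqref{scale} and Conditions \ref{c1}--\ref{c3}. There is a constant $\mathscr C$ such that, with probability at least $1-Ce^{-N^{2/7}}$, for every
\begin{equation}\label{new}
\lambda\ge\mathscr C\,\eta_N/\mu,
\end{equation}
every minimizer of \eqref{lasso} satisfies $\supp(\widehat\beta)\subseteq S$.
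\end{theorem}

The rate has a simple source. The estimated derivatives that enter $\tau$ have errors of order at most $\delta^{3-q}$. Taking an inner product with a column gains one more factor $\delta$.

\begin{corollary}[Theorem 3.1 of ZHM]\label{cor}
Under the same assumptions, suppose that $u_t$ is not constant. Let $r\in[1/7,3/7)$, or let $q=1$ and $r\in(0,3/7)$. If $\lambda$ satisfies \eqref{old}, then $\supp(\widehat\beta)\subseteq S$ with probability greater than $P_\mu$, for all large $N$.
\end{corollary}

Indeed, $\eta_N\le N^{r-3/7}$ in these ranges, so \eqref{old} implies \eqref{new}. Also $1-Ce^{-N^{2/7}}>P_\mu$ for large $N$, by (R3).

\begin{theorem}\label{t2}
On the event of Theorem \ref{t1}, we have $\Lambda\ge C_{\min}/2$ and, for $\lambda$ as in \eqref{new},
\[
\|\widehat\beta-\beta^*\|_2\le\frac{\sqrt K}{\Lambda}\,(\mathscr C\eta_N+\lambda).
\]
\end{theorem}

This bounds the error in every coordinate. The corresponding bound of ZHM has the factor $C_{\min}$ where its reciprocal is needed. Our failure probability is within their $O(Ne^{-N^r})$ for $r\le2/7$. For larger $r$, Section \ref{sec:var} obtains their failure probability when the candidates have degree at most three. For higher degrees we claim only $O(e^{-N^{2/7}})$.

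The last result explains the restriction on $r$. Write
\[
z=(z_0,z_1,z_2,z_3)=(u,u_x,u_{xx},u_t),\qquad \Psi(z)=z_3-\sum_j\beta_j^*\phi_j(z_0,z_1,z_2).
\]

\begin{proposition}\label{p}
Assume \eqref{scale} and Conditions \ref{c1}--\ref{c3}. Suppose that $\partial\Psi/\partial z_2$ does not vanish identically along the solution. There is $c>0$ such that the following hold with probability tending to one.
\begin{itemize}
\item[(a)] $\|\tau\|\ge cN^{-1/7}$.
\item[(b)] If $u$ also solves an equation $u_t=\sum_j\beta_j^\circ\phi_j$ that does not involve $u_{xx}$, then no minimizer of \eqref{lasso} with $\lambda\le cN^{-2/7}$ is supported in $S$.
\end{itemize}
\end{proposition}

Part (a) also shows why the original argument needs repair. Its residual lemma asserts that $\|\tau\|_\infty=O(N^{r-3/7}\log N)$ with high probability, which contradicts (a) when $r<2/7$. That lemma rests on a bound derived for $\widehat u$ and then used, at the same rate, for its derivatives.

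\section{Examples}

Both examples use uniform grids and satisfy the assumptions of Proposition \ref{p}(b). For $r<1/7$, the right side of \eqref{old} is $o(N^{-2/7})$. With $\lambda$ equal to that value, the probability of $\supp(\widehat\beta)\subseteq S$ therefore tends to zero, whatever the constant $\mathscr C$.

By Lemma \ref{l2}, $\Sigma$ converges in probability to the Gram matrix of the true candidates in $L^2(dF\,dG)$. To verify Condition \ref{c1}, with any $P_\mu<1$, it suffices to check two facts in this space. The candidates in $S$ must be linearly independent. The regression coefficients of each other candidate on them must have $\ell_1$ norm below one.

\subsection{Example 1: The Quadratic Candidate List}

Take the ten monomials of degree at most two. On $[0,1]^2$, let $u=t+\sin\omega x$ with $\omega=2\pi$. Condition \ref{c3} holds, and
\[
u_t=\omega^{-2}u_x^2+\omega^{-4}u_{xx}^2.
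\]
We take this as \eqref{pde}. The function $u$ also solves $u_t=1$.

The candidates in $S$ are $u_x^2=\omega^2\cos^2\omega x$ and $u_{xx}^2=\omega^4\sin^2\omega x$, which are independent. The candidates $u_x$, $u_{xx}$, $uu_x$, and $u_xu_{xx}$ are orthogonal to both. The projections of $1$, $u$, $u^2$, and $uu_{xx}$ on their span are, respectively,
\[
1,\qquad \tfrac12,\qquad \tfrac13+\sin^2\omega x,\qquad -\omega^2\sin^2\omega x.
\]
The largest $\ell_1$ norm of the coefficients is therefore $\omega^{-2}+\omega^{-4}<1$.

\subsection{Example 2: The Third-Derivative Conditions}

This example also satisfies \eqref{third}. Fix a small $\kappa>0$, and put
\[
Q(u,v)=3u^4+16\kappa u^3v+30\kappa^2u^2v^2+24\kappa^3uv^3+v^4,
\]
so that $Q_u=12(u+\kappa v)^2(u+2\kappa v)$. In the sector $v>0$, $-2\kappa v\le u\le-\kappa v$, both $Q$ and $Q_v$ are positive. There the arc $Q=1$ is a smooth graph $v=V(u)$. Let $p$ solve $p'=V(p)$ and run from the left end of the arc, at $x=a$, to its right end, at $x=b$. Then $p<0$, and $p''=-p'Q_u(p,p')/Q_v(p,p')$ has a simple zero at $a$ and a double zero at $b$.

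Next, let $R(s)=s^3/13-4s^2/9+s-2$. The function $sR(s^4)$ has derivative $(s^4-2)(s^4-1)^2$, so it is negative on $(0,2^{1/4}]$. Let $\gamma$ solve $\gamma'=\gamma R(\gamma^4)$ and decrease from $2^{1/4}$, at $t=\bar a$, to $1$, at $t=\bar b$. Then $\gamma''$ has a simple zero at $\bar a$ and a double zero at $\bar b$.

The function $u=\gamma(t)p(x)$ satisfies Condition \ref{c3} and \eqref{third}. Since $Q(u,u_x)=\gamma^4$, it also satisfies
\[
u_t=uR(Q),\qquad D:=u\,(Q_uu_x+Q_vu_{xx})=0,
\]
where $Q$ and its derivatives are evaluated at $(u,u_x)$. The candidates are the monomials that occur in $uR(Q)$ or in $D$. We take \eqref{pde} to be
\[
u_t=uR(Q)-\tfrac43\kappa D.
\]
Along the solution, $\partial\Psi/\partial z_2=\frac43\kappa uQ_v\ne0$. The coefficients of $u^4u_x$, $u^3u_x^2$, $u^2u_x^3$, and $uu_x^4$ are $0$, $-34\kappa^2$, $-56\kappa^3$, and $1-32\kappa^4$. Hence $u^4u_x$ is the only candidate outside $S$. The identity $D=0$ expresses it through the others, with coefficients of $\ell_1$ norm $\frac13+O(\kappa)$.

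It remains to check independence. Candidates of different degrees carry different powers of $\gamma$, so we may consider one degree at a time. The values $(u,u_x)$ fill an open set, so a nontrivial relation must involve $u_{xx}$. It then has degree five and the form $A(u,u_x)+uB(u,u_x)u_{xx}=0$, with $B$ a cubic form. This gives the polynomial identity $AQ_v=uvQ_uB$. Since $Q_v$ has no factor in common with $uvQ_u$, the form $B$ is a multiple of $Q_v$. The relation is thus a multiple of $D$, which involves the excluded candidate $u^4u_x$.

\section{Conclusion}

Support recovery for SAPDEMI follows from a bound on $K$ averages of the residual, and this bound has an elementary proof. For second-order equations, the variance of $\widehat u_{xx}$ enters these averages and can force a penalty of order $N^{-2/7}$. We leave open whether a counterexample can combine \eqref{third} with the complete candidate list of ZHM.

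\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Agmon, S. (1982). \textit{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\item Anderssen, R. S., de Hoog, F. R. and Wahlbin, L. B. (1991). On pointwise stability of cubic smoothing splines with nonuniform sampling points. \textit{RAIRO Mod\'el. Math. Anal. Num\'er.} 25, 671--692.
\item Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators. \textit{Electron. J. Stat.} 2, 1242--1267.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textit{Comm. Math. Phys.} 34, 251--270.
\item Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. \textit{Bernoulli} 18, 1061--1098.
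\item He, Y., Suh, N., Huo, X., Kang, S. H. and Mei, Y. (2021). Asymptotic theory of $\ell_1$-regularized PDE identification from a single noisy trajectory. arXiv:2103.07045.
\item Kuang, S. and Lin, X. (2025). Debiasing continuous-time nonlinear autoregressions. arXiv:2504.05525.
\item Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. \textit{Z. Wahrsch. Verw. Gebiete} 61, 405--415.
\item Nychka, D. (1995). Splines as local smoothers. \textit{Ann. Statist.} 23, 1175--1197.
\item Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. \textit{Ann. Statist.} 11, 141--156.
\item Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \textit{Ann. Statist.} 12, 898--916.
\item S{\o}rensen, {\O}., Frigessi, A. and Thoresen, M. (2015). Measurement error in Lasso: impact and likelihood bias correction. \textit{Statist. Sinica} 25, 809--829.
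\item Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. \textit{IEEE Trans. Inform. Theory} 52, 1030--1051.
\item Tusn\'ady, G. (1977). A remark on the approximation of the sample df in the multidimensional case. \textit{Period. Math. Hungar.} 8, 53--55.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55, 2183--2202.
\item Zhao, Y., Huo, X. and Mei, Y. (2024). Identification of partial differential equations-based models from noisy data via splines. \textit{Statist. Sinica} 34, 1461--1482. arXiv:2103.10231.
\end{list}}

\appendix
\section{Supplementary Material}

\subsection{Three Lemmas}

The first lemma describes the spline exactly, up to the boundary. It applies equally to the variable $t$.

\begin{lemma}\label{l1}
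Let $h\to0$, and assume Condition \ref{c2}. The spline \eqref{spline} fitted to values $v_i$ is $M^{-1}\sum_iW(x,x_i)v_i$, where, for some constant $\theta>0$ and $k=0,1,2$,
\begin{equation}\label{decay}
|\partial_x^kW(x,x')|\le Ch^{-1-k}e^{-\theta|x-x'|/h}.
\end{equation}
If $f\in C^4[a,b]$ and $f''(a)=f''(b)=0$, then the spline $Tf$ fitted to the values $f(x_i)$ satisfies
\begin{equation}\label{bias}
|(Tf-f)^{(k)}(x)|\le Ch^{3-k}\Big(|f'''(a)|e^{-\theta(x-a)/h}+|f'''(b)|e^{-\theta(b-x)/h}+h\sup|f''''|\Big).
\end{equation}
The constants do not depend on $f$.
\end{lemma}

For the second lemma, let $\widehat z$ be the spline estimate of $z=(u,u_x,u_{xx},u_t)$ on the grid. Write $e_k=\widehat z_k-z_k=m_k+\xi_k$, where $m_k=\mathbb Ee_k$, and put
\[
(\rho_0,\rho_1,\rho_2,\rho_3)=(\delta^3,\delta^2,\delta,\delta^2).
\]

\begin{lemma}\label{l2}
Assume \eqref{scale} and Conditions \ref{c2} and \ref{c3}. There is an event $\mathcal G$ of probability at least $1-Ce^{-N^{2/7}}$ on which, for all $j$ and $k$,
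\begin{equation}\label{good}
\|e_k\|_\infty\le C,\qquad \|e_k\|\le C\rho_k,\qquad \|X_j-\phi_j(z)\|\le C\delta,\qquad |\langle X_j,\tau\rangle|\le C\eta_N.
\end{equation}
\end{lemma}

The third lemma is deterministic.

\begin{lemma}\label{l3}
Suppose that $\Lambda>0$, and let $\eta=\max_j|\langle X_j,\tau\rangle|$.
\begin{itemize}
\item[(a)] If $\|\Gamma\|_\infty\le1-\mu'$ and $\lambda\mu'>2\eta$, then every minimizer of $L$ is supported in $S$.
\item[(b)] Any minimizer supported in $S$ satisfies $\|\widehat\beta-\beta^*\|_2\le\sqrt K(\eta+\lambda)/\Lambda$.
\end{itemize}
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{l1}}

Replace $x$ by $x/h$. The interval becomes $J=[a/h,b/h]$. The criterion, divided by $h$, becomes $\int(v-s)^2d\nu+\int s''^2$, where $\nu$ has mass $1/(Mh)$ at each $x_i/h$. By Condition \ref{c2}, every subinterval of length $1/3$ has $\nu$-mass between $c$ and $C$. On $H^2(J)$, define
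\[
B(f,g)=\int fg\,d\nu+\int f''g''.
\]

\textit{The Green's function.} Let $I\subseteq J$ be a unit interval. Each outer third of $I$ contains a point where $g^2\le C\int_Ig^2d\nu$. By the mean value theorem, $g'^2$ satisfies a bound of the same form somewhere in $I$. Integrating $g''$, and then $g'$, gives
\[
\sup_I(g^2+g'^2)\le C\Big(\int_Ig^2d\nu+\int_Ig''^2\Big).
\]
Cover $J$ by unit intervals with bounded overlap, and sum. For a constant $C_1\ge1$,
\begin{equation}\label{coer}
\sup_Jg^2+\int_J(g^2+g'^2)\le C_1B(g,g).
\end{equation}
Thus $B$ is an inner product equivalent to that of $H^2(J)$. For each $w\in J$, the Riesz theorem gives $H_w$ with $B(H_w,g)=g(w)$ for all $g$. Note that $H_w(x)=B(H_x,H_w)=H_x(w)$. The spline is $s=\int H_w\,v(w)\,d\nu(w)$, because this function solves the normal equations $B(s,g)=\int vg\,d\nu$.

\textit{Decay.} Let $\theta=1/(4\sqrt{C_1})$, $E(x)=e^{\pm\theta(x-w)}$, and $g=EH_w$. The weights cancel in the identity
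\[
g(w)=B(E^{-1}g,Eg)=\int g^2d\nu+\int\big[(g''+\theta^2g)^2-4\theta^2g'^2\big].
\]
Since $(g''+\theta^2g)^2\ge\frac12g''^2-\theta^4g^2$, inequality \eqref{coer} gives
\[
g(w)\ge\tfrac12B(g,g)-4\theta^2\int(g^2+g'^2)\ge\tfrac14B(g,g)\ge\frac{\sup g^2}{4C_1}.
\]
Hence $\sup|g|\le4C_1$. Using both signs, we get $|H_w(x)|\le4C_1e^{-\theta|x-w|}$.

\textit{Derivatives.} In the interior of $J$, the distribution $H_w''''$ is the unit mass at $w$ minus the measure $H_w\nu$. On a unit interval $I\ni x$, both $\sup_I|H_w|$ and the total variation of $H_w''''$ are therefore at most $Ce^{-\theta|x-w|}$. Subtracting the fourfold integral of $H_w''''$ on $I$ from $H_w$ leaves a cubic polynomial. All norms on cubics are equivalent, so $H_w'$ and $H_w''$ obey the same bound. This proves \eqref{decay}, with $W(x,x')=h^{-1}H_{x'/h}(x/h)$.

\textit{Bias.} In the original variable, the defining property of $H$ reads
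\[
f(x)=Tf(x)+h^4\int_a^b\partial_{x'}^2W(x,x')f''(x')\,dx'.
\]
Integrate by parts twice, using $f''(a)=f''(b)=0$:
\[
(Tf-f)(x)=h^4\Big[W(x,x')f'''(x')\Big]_{x'=a}^{x'=b}-h^4\int_a^bW(x,x')f''''(x')\,dx'.
\]
Differentiating in $x$ and applying \eqref{decay} gives \eqref{bias}. \qed

\subsubsection{Proof of Lemma \ref{l2}}

An interval of length $h$ contains at most $CMh$ knots, so $M^{-1}\sum_ie^{-\theta|x-x_i|/h}\le Ch$. By \eqref{decay}, the $k$th derivative of the spline has variance at most $C/(Mh^{2k+1})\asymp\delta^{6-2k}$. Together with \eqref{bias}, and the same bounds in $t$, this gives
\begin{equation}\label{mv}
\|m_k\|_\infty\le C\rho_k,\qquad \langle|m_k|,1\rangle\le C\delta\rho_k,\qquad \Var\xi_k\le C\rho_k^2\ \text{ at each grid point}.
\end{equation}
Each $\xi_k$ is centered Gaussian. It is independent across the $\ell\asymp N$ grid lines along which its splines are fitted.

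\textit{Size of the errors.} For a large constant $A$, the union bound gives
\[
\mathbb P(\|\xi_k\|_\infty>A)\le2MNe^{-cA^2/\delta^2}\le e^{-N^{2/7}}.
\]
For small $c$, we have $\mathbb E\exp(c\xi_k^2/\rho_k^2)\le2$ at each point. By convexity, the same holds when $\xi_k^2$ is replaced by its average along a line. Independence of the lines and Markov's inequality give
\[
\mathbb P(c\|\xi_k\|^2>2\rho_k^2)\le2^\ell e^{-2\ell}\le e^{-\ell}.
\]
Outside these events the first two bounds in \eqref{good} hold. Put $|e|=\sum_k|e_k|$. Then $X_j=\phi_j(z)+O(|e|)$ at each point, which gives the third bound.

\textit{The inner products.} Let $\mathcal K=\{0,1,3\}$ if $q=1$, and $\mathcal K=\{0,1,2,3\}$ if $q=2$. The polynomial $\Psi$ involves only the variables indexed by $\mathcal K$, and $\rho_k\le\delta^{3-q}$ for $k\in\mathcal K$. We have $\tau=\Psi(\widehat z)$, while $\Psi(z)=0$ by \eqref{pde}. Taylor's formula gives, at each point,
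\begin{equation}\label{taylor}
X_j\tau=\sum_{k\in\mathcal K}a_{jk}e_k+O\Big(|e|\sum_{k\in\mathcal K}|e_k|\Big),\qquad a_{jk}=\phi_j(z)\,\partial_k\Psi(z).
\end{equation}
The arrays $a_{jk}$ are deterministic and bounded. Average \eqref{taylor} over the grid. There are three contributions.
\begin{itemize}
\item The remainder contributes at most $C\delta\cdot\delta^{3-q}$, by the Cauchy--Schwarz inequality.
\item The bias satisfies $|\langle a_{jk},m_k\rangle|\le C\delta\rho_k$, by \eqref{mv}.
\item The noise $\langle a_{jk},\xi_k\rangle$ is the mean of $\ell$ independent line averages. Each is centered Gaussian with standard deviation at most $C\rho_k$. So $|\langle a_{jk},\xi_k\rangle|\le\delta\rho_k$, except with probability at most $2e^{-cN\delta^2}=2e^{-cN^{5/7}}$.
\end{itemize}
Each contribution is $O(\delta^{4-q})$. Let $\mathcal G$ be the complement of the finitely many exceptional events above. \qed

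\subsubsection{Proof of Lemma \ref{l3}}

(a) Write $X_{S^c}=X_S\Gamma^\top+Z$, where the columns of $Z$ are orthogonal to those of $X_S$. Each column satisfies $|\langle Z_j,\tau\rangle|\le\eta+(1-\mu')\eta\le2\eta$. Given $\beta$, define $\beta'$ by
\[
\beta'_S=\beta_S+\Gamma^\top\beta_{S^c},\qquad\beta'_{S^c}=0.
\]
Then $\|\beta'\|_1\le\|\beta\|_1-\mu'\|\beta_{S^c}\|_1$ and $X\beta=X\beta'+Z\beta_{S^c}$. Moreover, $y-X\beta'$ differs from $\tau$ by a combination of the columns of $X_S$. Expanding the square gives
\[
L(\beta)-L(\beta')\ge-\langle\tau,Z\beta_{S^c}\rangle+\lambda\mu'\|\beta_{S^c}\|_1\ge(\lambda\mu'-2\eta)\|\beta_{S^c}\|_1.
\]
So $\beta$ is not a minimizer unless $\beta_{S^c}=0$.

(b) Optimality in coordinate $j$ gives $|\langle X_j,y-X\widehat\beta\rangle|\le\lambda$. Hence each entry of $\Sigma_{SS}(\widehat\beta-\beta^*)_S$ is at most $\eta+\lambda$ in absolute value. \qed

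\subsubsection{Proof of Theorems \ref{t1} and \ref{t2}}

On $\mathcal G$, the matrix $\Sigma$ is within $C\delta$ of the Gram matrix of the arrays $\phi_j(z)$, which is deterministic and bounded. For large $N$ we have $\mathbb P(\mathcal G)>1-P_\mu$. So some outcome in $\mathcal G$ satisfies both inequalities of Condition \ref{c1}. Every other outcome in $\mathcal G$ has a Gram matrix within $2C\delta$ of that one. Therefore, throughout $\mathcal G$ and for large $N$,
\[
\Lambda\ge C_{\min}/2,\qquad\|\Gamma\|_\infty\le1-\mu/2.
\]
Apply Lemma \ref{l3} with $\mu'=\mu/2$ and $\eta\le C\eta_N$. \qed

\medskip
This completes the proof of the main theorems. The rest of the supplement is not needed for them.

\subsubsection{Two Variants}\label{sec:var}

Suppose that $r\in(2/7,3/7)$ and that the candidates have degree at most three. In the proof of Lemma \ref{l2}, take $A=CN^{r/2-1/7}$. The failure probability becomes $O(e^{-N^r})$. The remainder in \eqref{taylor} grows by a factor $O(A^4)$, and $\delta^2A^4=O(N^{r-3/7})$. Also $\|X_j-\phi_j(z)\|=O(\delta A^2)=o(1)$. Both theorems thus hold with this failure probability and with $N^{r-3/7}$ in place of $\eta_N$.

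Suppose instead that the columns are standardized, as ZHM mention in one proof, and that Condition \ref{c1} refers to the standardized matrix. If no candidate vanishes identically along the solution, then on $\mathcal G$ the scale factors are within $O(\delta)$ of deterministic numbers bounded away from zero and infinity. Rescaling $\beta^*$ accordingly changes neither $S$ nor $\tau$, so Theorem \ref{t1} holds with the same proof.

\subsubsection{Proof of Proposition \ref{p}}

We first show that, uniformly for $x$ in a compact subinterval of $(a,b)$,
\begin{equation}\label{varlow}
\Var\widehat u_{xx}(x,t_n)=\frac{\sigma^2}{M^2}\sum_i\big(\partial_x^2W(x,x_i)\big)^2\ge\frac c{Mh^5}.
\end{equation}
Choose a smooth $\chi$ supported in $(-1,1)$ with $\chi''(0)=1$, and let $f(x')=\chi((x'-x)/(Ah))$. For fixed $A$ and small $h$, the function $f$ vanishes near $a$ and $b$. By \eqref{bias},
\[
(Tf)''(x)\ge h^{-2}(A^{-2}-CA^{-4})\ge ch^{-2},
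\]
once $A$ is a large constant. Since $M^{-1}\sum_if(x_i)^2\le Ch$, the Cauchy--Schwarz inequality gives \eqref{varlow}.

(a) Let $w=\partial_2\Psi(z)$. On $\mathcal G$, Taylor's formula gives
\[
\tau=w\xi_2+O\big(|e_0|+|e_1|+|e_3|+|m_2|+e_2^2\big).
\]
The first three error terms have norm $O(\delta^2)$. By \eqref{mv}, $\|m_2\|^2\le C\delta^3$ and $\mathbb E\|e_2^2\|^2\le C\delta^4$. Hence $\|\tau-w\xi_2\|/\delta\to0$ in probability.

We have $|w|\ge c$ on some interior rectangle, which contains a fixed proportion of the grid. So \eqref{varlow} gives $\mathbb E\|w\xi_2\|^2\ge c\delta^2$. By independence of the lines, $\Var\|w\xi_2\|^2\le C\delta^4/N$. Chebyshev's inequality now proves (a).

(b) The equation with coefficients $\beta^\circ$ does not involve $u_{xx}$. On $\mathcal G$, we therefore have $\|y-X\beta^\circ\|\le C\delta^2$, and
\[
\tfrac12\|y-X\widehat\beta\|^2\le L(\beta^\circ)\le C(\delta^4+\lambda).
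\]
If $\widehat\beta$ is supported in $S$, Lemma \ref{l3}(b) gives $\|X(\widehat\beta-\beta^*)\|\le C(\delta^2+\lambda)$. Combining these bounds with (a), we get
\[
c\delta\le\|\tau\|\le C(\delta^2+\sqrt\lambda+\lambda).
\]
For large $N$, this forces $\lambda>c'\delta^2$ with a constant $c'>0$. \qed

\end{document}
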